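# A Short Proof of Sontag's Theorem on Stabilization by Two-Hidden-Layer Nets

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sontag proved that an asymptotically controllable discrete-time system with a stabilizable linearization can be stabilized on any compact set by a threshold net with two hidden layers, plus a linear term, and that one hidden layer may fail. This paper gives a shorter, self-contained proof. It retains the full generality of the original statement, which applies to every class of functions that provides sections of open sets vanishing on prescribed compacts. The three lemmas on nested sets in the original stabilization argument are replaced by one finite list of boxes, from which the required open set is obtained by a formula. The counterexamples are simplified as well.

*Index Terms*—Feedback stabilization, threshold nets, discrete-time systems, sections

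## I. INTRODUCTION

Consider a control system

$$x^+=P(x,u),\tag{1}$$

where $P:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous, $P(0,0)=0$, and $x^+$ denotes the next state. In [9], Sontag asked how many hidden layers a net of threshold units needs in order to compute a feedback $K$ that stabilizes

$$x^+=P(x,K(x)).\tag{2}$$

He showed that the answer is two. We reprove the three theorems of [9] and their consequences for nets, with unchanged hypotheses and conclusions. No result of [9] is assumed. Apart from elementary topology and linear algebra, the only outside fact used is the Hautus test for linear systems, and only in Theorem 2.

### A. The Arguments on Representability

Two hidden layers suffice to select a point from each fiber of an open set over a compact base. The proof in [9] is already short, and we repeat it using boxes. See [6] for more on exact representation by threshold nets.

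One hidden layer does not suffice, because a jump of such a net persists along a whole line. This idea is also Sontag's. We express it as a single cancellation between two translates of the net, and apply it to the graph of the characteristic function of a disk.

### B. The Arguments on Control

The main simplification concerns Theorem 1. If arbitrary feedback laws are allowed, one can just choose at each state an input that lowers the number of steps $T(x)$ needed to reach a target. Hanba [3] argues in this way, extending a result of [7] on piecewise linear systems. To place the feedback in a prescribed class, one needs an *open* set of acceptable pairs $(x,u)$, and the condition $T(P(x,u))<T(x)$ is not open in general.

In [9] this difficulty is met in three stages. Lemma 4.1 there builds an invariant compact set, with neighborhoods that withstand small inputs. Lemma 4.2 builds compact layers of controllable states. Lemma 4.3 surrounds the layers by two interlocking families of open sets. An open condition can also be sought from a control-Lyapunov function, such as Kellett and Teel [5] obtain from uniform asymptotic controllability, but that moves the work into a converse Lyapunov theorem.

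We use two observations instead.

1. For a closed set $S$, the condition "$x$ is outside $S$ and $P(x,u)$ is interior to $S$" is open. For a finite increasing sequence of closed sets, the union of these conditions is open and forces descent.
2. No invariant set and no estimate for small inputs is needed near the origin. It is enough to build those closed sets from trajectories whose input is zero whenever the state is in a fixed small ball.

The closed sets are unions of boxes from a list in which each box is steered into earlier ones. Ordered families of this kind are well known. They appear in the patchy feedbacks of Ancona and Bressan [1], in the sequential composition of Burridge, Rizzi, and Koditschek [2], and as a hypothesis in Karafyllis and Kravaris [4]. Our contribution is to combine such a list with the two observations, which yields the theorem for general classes of functions.

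For the converse, Theorem 3, we keep Sontag's plan of forcing an orbit of period two. A reflection takes the place of his dilation, so that the system can be written with one distance function.

## II. DEFINITIONS AND RESULTS

The notions and results in this section are those of [9], and the results keep their original numbers. Section III proves the statements on nets, and Section IV those on feedback.

### A. Nets

Let $\mathcal H(s)=1$ for $s>0$ and $\mathcal H(s)=0$ for $s\le0$.

*Definition 2.1:* Fix $\theta:\mathbb R\to\mathbb R$. A net with no hidden layers computes an affine function. A net with $d\ge1$ hidden layers and processors of type $\theta$ computes a finite sum $\sum_i w_i\theta(f_i)$, where $w_i\in\mathbb R$ and each $f_i$ is computed with $d-1$ hidden layers. Allowing *direct connections* means that a linear function of the input may be added. Vector-valued maps are computed coordinate by coordinate.

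### B. Classes of Functions

*Definition 2.2:* A *compatible class* $\mathcal F$ consists of linear spaces $\mathcal F_p$ of functions $\mathbb R^p\to\mathbb R$, one for each $p\ge1$, such that fixing one argument of a member of $\mathcal F_{p+1}$ gives a member of $\mathcal F_p$. We write $\mathcal F_p^m$ for the maps $\mathbb R^p\to\mathbb R^m$ with all coordinates in $\mathcal F_p$.

For fixed $d$ and $\theta$, the nets form a compatible class, with or without direct connections. Let $\pi_1:\mathbb R^p\times\mathbb R^m\to\mathbb R^p$ be the projection.

*Definition 2.3:* The following properties of $\mathcal F$ refer to all $p$ and $m$.

- **(INV)** If $f:\mathbb R^m\to\mathbb R^p$ is continuous, $C\subseteq f(\mathbb R^m)$ is compact, and $\varepsilon>0$, then some $\phi\in\mathcal F_p^m$ has $\|f(\phi(x))-x\|<\varepsilon$ on $C$.
- **(SEC)** If $\mathcal U\subseteq\mathbb R^p\times\mathbb R^m$ is open and $C\subseteq\pi_1(\mathcal U)$ is compact, then some $\phi\in\mathcal F_p^m$ has $(x,\phi(x))\in\mathcal U$ for every $x\in C$.
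- **(SEC⁰)** If, in addition to the data of (SEC), $C_0$ is a compact set with $C_0\times\{0\}\subseteq\mathcal U$, then such a $\phi$ exists that vanishes on $C_0$.

Taking $C_0=\emptyset$ shows that (SEC⁰) implies (SEC). Taking $\mathcal U=\{(x,u):\|f(u)-x\|<\varepsilon\}$ shows that (SEC) implies (INV).

### C. Statements for Nets

**Proposition 2.4:** Two-hidden-layer nets of type $\mathcal H$ have property (SEC⁰).

**Proposition 2.5:** Let $\theta$ have at most finitely many discontinuities; for example, let $\theta=\mathcal H$. Then one-hidden-layer nets of type $\theta$ fail (INV), and hence (SEC), even with direct connections.

### D. Statements for Feedback

System (1) is *asymptotically controllable* if every state is the start of a trajectory that tends to $0$. It is *zero-input stable* if $0$ is locally asymptotically stable for $x^+=P(x,0)$. It is *$\mathcal F$-stabilizable on compacts* if, for every compact $C\subseteq\mathbb R^n$, some $K\in\mathcal F_n^m$ makes $0$ locally asymptotically stable for (2), with $C$ in its domain of attraction. Throughout, $\mathcal F$ is a compatible class.

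**Theorem 1:** If $\mathcal F$ has property (SEC⁰), then every asymptotically controllable, zero-input stable system is $\mathcal F$-stabilizable on compacts.

Let $\mathcal F+\mathcal L$ be the class of sums of a member of $\mathcal F$ and a linear map.

**Theorem 2:** Let (1) be asymptotically controllable, with $P(x,u)=Ax+Bu+o(\|x\|+\|u\|)$ at the origin and
$$\operatorname{rank}[zI-A,\;B]=n\qquad(z\in\mathbb C,\ |z|\ge1).$$
If $\mathcal F$ has property (SEC⁰), then (1) is $(\mathcal F+\mathcal L)$-stabilizable on compacts.

Proposition 2.4 turns these into statements about nets.

**Corollary 2.6:** The systems in Theorem 1 are stabilizable on compacts by two-hidden-layer nets of type $\mathcal H$.

**Corollary 2.7:** The systems in Theorem 2 are stabilizable on compacts by two-hidden-layer nets of type $\mathcal H$ with direct connections.

In the other direction, we have the following.

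**Theorem 3:** If $\mathcal F$ fails (SEC), then some asymptotically controllable, zero-input stable system is not $\mathcal F$-stabilizable on compacts.

Together with Proposition 2.5, this gives the negative result for nets.

**Proposition 2.8:** Some asymptotically controllable, zero-input stable system is not stabilizable on compacts by one-hidden-layer nets of type $\mathcal H$, even with direct connections.

## III. SECTIONS COMPUTED BY NETS

A *box* is a set $Q=\{x:a_i\le x_i\le b_i\text{ for all }i\}$. Its characteristic function is

$$\chi_Q(x)=\mathcal H\Big(\mathcal H(1)-\sum_i\big[\mathcal H(a_i-x_i)+\mathcal H(x_i-b_i)\big]\Big),\tag{3}$$

a net with two hidden layers. A box *around* $x$ is one that has $x$ in its interior.

*Proof of Proposition 2.4:* For each $x\in C$ choose $u_x$ with $(x,u_x)\in\mathcal U$, taking $u_x=0$ if $x\in C_0$. Choose a box $Q_x$ around $x$ with $Q_x\times\{u_x\}\subseteq\mathcal U$, small enough to miss $C_0$ if $x\notin C_0$. Finitely many of these boxes, $Q_1,\dots,Q_r$, cover $C$. With $u_1,\dots,u_r$ the corresponding values, put

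$$\phi=\sum_{j=1}^r u_j\,\chi_{Q_j}\prod_{i<j}(1-\chi_{Q_i}).\tag{4}$$

Thus $\phi(x)$ is the value attached to the first box containing $x$, or $0$ if there is none. Hence $(x,\phi(x))\in\mathcal U$ on $C$, and $\phi=0$ on $C_0$. An intersection of boxes is a box, possibly empty, so expanding (4) gives a linear combination of functions of the form (3). ∎

### A. An Obstruction for One Layer

Let $\Delta=\{x\in\mathbb R^2:\|x\|<2\}$, and let $R$ be the annulus $3/2<\|x\|<2$. Put $I_0=(-1/5,1/5)$ and $I_1=(4/5,6/5)$.

**Lemma 3.1:** Let $\psi(x)=g(x)+\sum_{i=1}^k\alpha_i(v_i\cdot x)$ on $\mathbb R^2$, where $g$ is continuous and each $\alpha_i$ has at most finitely many discontinuities. If $\psi(\Delta)\subseteq I_0\cup I_1$ and $\psi(R)\subseteq I_0$, then $\psi(x)\in I_0$ for all but finitely many $x\in\Delta$.

*Proof:* Absorbing constant terms into $g$, assume that all $v_i\ne0$. The $i$th term is continuous off finitely many lines perpendicular to $v_i$. Call all these lines *singular*. Remove from $\Delta$ the finitely many points that lie on two distinct singular lines. The remaining set $X$ is connected and meets $R$. So it suffices to show that, for $p\in X$ and small $h$, the values $\psi(p+h)$ and $\psi(p)$ lie in the same interval $I_j$.

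If $p$ is on no singular line, this follows from continuity. Otherwise $p$ is on exactly one, say $L$. Since $L\cap R$ is infinite, there is a point $q\in L\cap R\cap X$. In the difference
$$\psi(p+h)-\psi(q+h),$$
the terms with $v_i\perp L$ cancel, because $v_i\cdot p=v_i\cdot q$. All other terms are continuous at $h=0$, because $L$ is the only singular line through $p$ or $q$. Therefore, as $h\to0$,
$$|\psi(p+h)-\psi(p)|\le|\psi(q+h)-\psi(q)|+o(1)\le 2/5+o(1).$$
This is eventually less than $3/5$, the gap between $I_0$ and $I_1$. ∎

*Proof of Proposition 2.5:* Let $\chi$ be the characteristic function of the closed unit disk, and let $E\subseteq\mathbb R^2\times\mathbb R$ be its graph. The map
$$f(y,s)=\big(y,\ \operatorname{dist}((y,s),E)\big)$$
is continuous, and $f(E)$ contains $C=\overline\Delta\times\{0\}$. Suppose that a one-hidden-layer net $\phi$, possibly with direct connections, meets the requirement of (INV) for $f$, $C$, and $\varepsilon=1/5$.

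Write $\phi(x,0)=(y(x),\psi(x))$. Then $\psi$ has the form in Lemma 3.1. For $x\in\Delta$ we have $\|y(x)-x\|<1/5$, and $(y(x),\psi(x))$ is at distance less than $1/5$ from some point $(e,\chi(e))$. Hence
$$\|x-e\|<2/5,\qquad|\psi(x)-\chi(e)|<1/5.$$
It follows that $\psi(\Delta)\subseteq I_0\cup I_1$, that $\psi(R)\subseteq I_0$, and that $\psi(x)\in I_1$ whenever $\|x\|<1/2$. This contradicts the lemma. ∎

## IV. STABILIZATION

Let (1) be as in Theorem 1. By zero-input stability, we may fix:

- a closed ball $N$ of positive radius about $0$, from which all zero-input trajectories tend to $0$;
- an open neighborhood $V$ of $0$, from which all zero-input trajectories stay in $N$.

Call a pair $(x,u)$ *admissible* if $u=0$ or $x\notin N$. Every state can be steered asymptotically to $0$ using only admissible pairs: follow any trajectory that tends to $0$ until it first meets $N$, and use the input $0$ from then on.

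A *chain* is a finite list $(Q_1,u_1),\dots,(Q_r,u_r)$ of boxes and inputs such that, for each $j$, all pairs in $Q_j\times\{u_j\}$ are admissible and

$$P(Q_j,u_j)\subseteq V\cup\operatorname{int}(Q_1\cup\dots\cup Q_{j-1}).\tag{5}$$

One chain followed by another is again a chain, since the right side of (5) can only grow.

**Lemma 4.1:** Every compact subset of $\mathbb R^n$ is covered by the boxes of some chain.

*Proof:* Call a state *good* if some chain contains a box around it. We claim that $x$ is good whenever there is an admissible pair $(x,u)$ for which $P(x,u)$ is good or lies in $V$.

Take a chain with a box around $P(x,u)$, or the empty chain if $P(x,u)\in V$. By continuity, the input $u$ maps a small enough box $Q$ around $x$ into the interior of that box, or into $V$. If $u\neq0$, then $x$ is outside the closed set $N$, and we take $Q$ disjoint from $N$. Appending $(Q,u)$ to the chain proves the claim.

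Every state has an admissible trajectory that is in $V$ at some time $t\ge1$. Applying the claim backward along it shows that every state is good. By compactness, the boxes of finitely many chains cover the given set. Concatenate these chains. ∎

*Proof of Theorem 1:* Given a compact $C$, take a chain covering $C\cup N$. Put $S_0=\emptyset$ and $S_j=Q_1\cup\dots\cup Q_j$, and define

$$\mathcal U=\bigcup_{j=0}^{r-1}\big\{(x,u):\ x\notin S_j,\ \ P(x,u)\in V\cup\operatorname{int}S_j\big\}.\tag{6}$$

This set is open, because each $S_j$ is compact and $P$ is continuous.

Let $x\in S_r$, and let $Q_j$ be the first box containing $x$. Then $x\notin S_{j-1}$, so $(x,u_j)\in\mathcal U$ by (5). If $x\in N$, admissibility gives $u_j=0$. Thus $S_r\subseteq\pi_1(\mathcal U)$ and $N\times\{0\}\subseteq\mathcal U$. By (SEC⁰), there is a $K\in\mathcal F_n^m$ with
$$(x,K(x))\in\mathcal U\ \text{ for all }x\in S_r,\qquad K=0\ \text{ on }N.$$

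If $x\in S_k$, then $(x,K(x))$ belongs to one of the sets in (6), and its index $j$ is less than $k$ because $x\notin S_j$. Hence
$$P(x,K(x))\in V\cup S_{k-1}.$$
Since $S_0$ is empty, every trajectory of (2) starting in $S_r\supseteq C$ reaches $V$ within $r$ steps.

A zero-input trajectory starting in $V$ stays in $N$, where $K=0$, so it is also the trajectory of (2) from that state. Consequently $0$ is locally asymptotically stable for (2), and its domain of attraction contains $V$, and therefore $C$. ∎

*Remark 4.2:* The net in Corollary 2.6 can be read off the chain. Formula (4), applied to its boxes and inputs, has both properties required of $K$.

*Proof of Theorem 2:* This reduction is the one in [9]. The Hautus test (see [8]) states that the rank condition holds if and only if $A+BF$ has spectral radius less than $1$ for some real matrix $F$. Choose such an $F$, and a norm on $\mathbb R^n$ in which $A+BF$ has operator norm less than $1$. Put $\tilde P(x,u)=P(x,Fx+u)$.

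Since $\tilde P(x,0)=(A+BF)x+o(\|x\|)$, there is a $c<1$ with $\|\tilde P(x,0)\|\le c\|x\|$ near $0$. So $\tilde P$ is zero-input stable. It has the same state trajectories as $P$, so it is asymptotically controllable. For a given compact set, Theorem 1 provides a stabilizing $K\in\mathcal F_n^m$ for $\tilde P$. The feedback $Fx+K(x)$ produces the same closed loop for $P$. ∎

### A. Sections Are Necessary

The next statement, which is Proposition 4.4 of [9], implies Theorem 3.

**Proposition 4.3:** If $\mathcal F$ fails (SEC), then there are a zero-input stable system and a compact set $D$ of states such that:

1. every state can be steered to $0$ in at most two steps;
2. for every feedback in $\mathcal F$, the closed loop has an orbit of period exactly two that meets $D$.

*Proof:* Let (SEC) fail for the open set $\mathcal U\subseteq\mathbb R^p\times\mathbb R^q$ and the compact set $C\subseteq\pi_1(\mathcal U)$, which is necessarily nonempty. Put $D=C\times\{1\}\subseteq\mathbb R^{p+1}$, so that $D$ and $-D$ are disjoint. The set
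$$Z=\big\{((y,1),u):\ y\in C,\ (y,u)\notin\mathcal U\big\}\ \cup\ \big((-D)\times\mathbb R^q\big)$$
is closed, nonempty, and does not contain $(0,0)$. Let $\rho(x,u)$ be the distance from $(x,u)$ to $Z$, scaled so that $\rho(0,0)=1$. With state $x\in\mathbb R^{p+1}$ and input $(u,v)\in\mathbb R^q\times\mathbb R$, define

$$P(x,(u,v))=\big((1+v)\rho(x,u)-1\big)\,x.\tag{7}$$

With zero input the right side is $(\rho(x,0)-1)x=o(\|x\|)$, so the system is zero-input stable. If $(x,u)\in Z$, the next state is $-x$ for every $v$. If $(x,u)\notin Z$, the choice $v=1/\rho(x,u)-1$ makes the next state $0$.

Since $C\subseteq\pi_1(\mathcal U)$, every $x\notin-D$ has some $u$ with $(x,u)\notin Z$, and so can be sent to $0$ in one step. A state in $-D$ moves into $D$ under any input, and so needs one more step. This proves the first assertion.

Now let $K\in\mathcal F_{p+1}^{q+1}$, and let $\phi(y)$ consist of the first $q$ coordinates of $K(y,1)$. Compatibility gives $\phi\in\mathcal F_p^q$, so $(y,\phi(y))\notin\mathcal U$ for some $y\in C$. The closed loop sends $x=(y,1)\in D$ to $-x$, and sends $-x\in-D$ back to $x$. This proves the second assertion, and with it Theorem 3. ∎
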